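# From ML Universality to Iterative Universality: A Maxwell Bound for Every Graph Code on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare maximum-likelihood (ML) and iterative decoding for codes defined by linear constraints on an arbitrary finite graph, when symbols are erased independently. We first show that the conditional entropy of every such code is at least the trial entropy of every fixed point of density evolution on its graph. No assumption is made on cycles, regularity or randomness. We then show that the best such bound equals the infimum of the normalized conditional entropy over all covers of the graph. A single spatially coupled cover approaches it for all erasure probabilities at once. On this cover, iterative decoding recovers almost every symbol that ML decoding recovers, on average over scalings of the erasure probabilities. For bounded degrees, the degree of the cover and the number of iterations do not depend on the size of the graph. For erasure correlated sources, it follows that any sequence of pairs of sparse systematic codes can be converted into one whose achievable region under iterative decoding contains the original ML region. Here achievability means vanishing bit erasure probability, and the cost is a reliably delivered header of arbitrarily small rate.

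## I. Introduction

Two correlated sources are encoded separately and sent over two erasure channels whose parameters are unknown to the transmitters. The achievable channel parameter region (ACPR) of a scheme is the set of channel pairs on which it is reliable. A scheme is *universal* if its ACPR is the whole Slepian-Wolf region [2].

Yedla, Pfister and Narayanan [1] observed in simulations that LT codes and a punctured $(4,6)$ LDPC code are nearly universal under ML decoding, and far from universal under iterative decoding. They attributed the loss to the decoder, and proposed looking for protograph codes or better decoders that avoid it. This raises a question about individual codes. If a given pair of sparse codes works under ML decoding, can its performance always be obtained by iterative decoding, with the same local constraints?

For random ensembles, much is known. Spatial coupling raises the iterative threshold to the ML threshold of the underlying regular ensemble [4], and the whole EXIT curve saturates for scalar recursions [6]. For vector recursions, including protographs and the problem of [1], coupling reaches a threshold defined by a potential function [3], [5]. Recent work treats further ensembles [16], [17].

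These results do not compare the potential with ML decoding of a *given* code. That comparison is the Maxwell bound, and its proofs use either a locally tree-like graph [7] or an average over a random ensemble [8]. They leave open the possibility that a code with carefully arranged short cycles does better. Bounds that hold for every code are known, but they are weaker [9] or restricted to cycle codes [10].

The closest result for arbitrary graphs is due to Ruozzi [11]. He used a variant of the four functions theorem to show that the Bethe approximation is a lower bound on log-supermodular partition functions, including weight enumerators of linear codes. On the erasure channel, this bounds the *expected number* of compatible codewords from below. The conditional entropy is the expected *logarithm* of that number, and Jensen's inequality points the wrong way.

We prove the Maxwell bound for every finite graph. Combined with an analysis of coupling that is uniform in the size of the graph, it answers the question above affirmatively, up to an arbitrarily small rate loss.

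## II. System Model

### A. Codes on graphs

Fix a finite field $\mathbb F$. A graph $G$ has $N$ variables $j$, a set of constraints $a$, and an edge set $E$. Each edge $e$ joins a variable $j(e)$ to a constraint $a(e)$, and parallel edges are allowed. Write $E_j$ and $E_a$ for the edges at $j$ and at $a$, and assume $d_j=|E_j|\ge1$.

Each constraint carries a linear code $C_a\subseteq\mathbb F^{E_a}$. A word $c\in\mathbb F^N$ is a codeword if $(c_{j(e)})_{e\in E_a}\in C_a$ for all $a$. This covers LDPC, LDGM, turbo and product codes.

Variable $j$ is erased with probability $\epsilon_j$, independently of the others. A punctured variable has $\epsilon_j=1$. Let $H_G(\epsilon)$ be the expected dimension of the space of codewords supported on the erased set. This is the conditional entropy of a uniform codeword, in $|\mathbb F|$-ary units. Erasing $j$ raises the dimension by one exactly when the other received symbols do not determine $c_j$. Hence

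$$\epsilon_j\,\frac{\partial H_G}{\partial\epsilon_j}=\Pr(\text{ML decoding does not recover }c_j).\tag{1}$$

The iterative decoder is the usual one, started from all-erased messages. A variable sends its value on an edge if the channel or another edge supplies it. A constraint sends a value on an edge if its other incoming values determine it.

### B. Erasure correlated sources

In the model of [1], the bits $U^{(1)}_i,U^{(2)}_i$ are equal and uniform when $Z_i=1$, and independent and uniform when $Z_i=0$. The $Z_i$ are i.i.d. Bernoulli-$p$ and known to the decoder. User $u$ encodes $k$ source bits into $n$ parity bits using $n$ parity checks. The source bits are punctured, and the parity bits cross a BEC$(\epsilon_u)$.

The *joint graph* consists of the two Tanner graphs and the correlation constraints

$$U^{(1)}_i+U^{(2)}_i+S_i=0,\qquad i=1,\dots,k.$$

The auxiliary variable $S_i$ is known when $Z_i=1$, so it has erasure probability $1-p$. If the source bits determine the parity bits, then $H_G$ is the entropy of the two sources given the channel outputs and $Z$.

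### C. Covers and coupled covers

A *cover of degree* $m$ has $m$ copies of each node of $G$. For each edge $e$, the copies of $j(e)$ are matched to the copies of $a(e)$. Copies inherit local codes and erasure probabilities.

The *coupled cover* $G^c$ has parameters $W,T,M$, with $W$ dividing $M$. Mark one edge at each variable of $G$, in any way. For each section $t\in\mathbb Z$, take $M$ copies of every node, and connect them as follows.

- If $e$ is marked, copy $i$ of $j(e)$ is joined to copy $i$ of $a(e)$ in the same section.
- If $e$ is unmarked, the $M$ sockets of type $e$ on each side of each section are split at random into $W$ equal groups, numbered $1,\dots,W$. Group $s$ on the variable side of section $t$ is matched at random to group $s$ on the constraint side of section $t+s$.

All choices are uniform and independent. Finally, the variables outside sections $0,\dots,T-1$ are set to zero.

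Reading sections modulo $T+W$ shows that $G^c$ is obtained from a cover of degree $M(T+W)$ by setting $MWN$ variables to zero. Its design rate differs from that of $G$ by a term of order $W/T$. Linear dependencies among different constraints of $G$ need not survive in a cover, so it is the design rate that is preserved.

## III. Outline of the Paper and Summary of Results

- In Section IV-A, we define the maximal trial entropy $\Phi_G$. In Section IV-B, we show that $H_G\ge\Phi_G$ for every graph and all erasure probabilities.
- In Section IV-C, we show that iterative decoding of $G^c$ succeeds wherever ML decoding of $G$ does, after the erasure probabilities are divided by $1+D/W$. Here $D$ bounds the degrees.
- In Section IV-D, we show that $\Phi_G$ is exactly the infimum of the normalized conditional entropy over all covers. We also show that iterative and ML decoding of $G^c$ nearly coincide on average.
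- In Section V, we transfer the ML ACPR of any sparse systematic code pair to iterative decoding, at the cost of a small header.

The proofs are in the appendices. The only external result they use is the Ahlswede-Daykin inequality [12].

## IV. Analysis and Design of Graph Codes

### A. Density Evolution Equations

Let $x,y\in[0,1]^E$. Let $h_a(x)$ be the expected dimension of the subcode of $C_a$ supported on a random subset of $E_a$ that contains each $e$ independently with probability $x_e$. Define

$$v_j(y)=\epsilon_j\prod_{e\in E_j}y_e,\qquad f_e(y)=\frac{\partial v_{j(e)}}{\partial y_e},\qquad g_e(x)=\frac{\partial h_{a(e)}}{\partial x_e}.$$

As in (1), $g_e(x)$ is the probability that the other known coordinates of the constraint do not determine coordinate $e$. The maps $f$ and $g$ are therefore nondecreasing, with values in $[0,1]^E$. Neither $f_e$ nor $g_e$ depends on coordinate $e$.

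A *fixed point* of density evolution is a pair with $x=f(y)$ and $y=g(x)$. The *trial entropy* is

$$P_\epsilon(x,y)=\sum_j v_j(y)+\sum_a h_a(x)-\sum_e x_ey_e .$$

Up to sign and parametrization, this is the potential of [5], [7]. The set of fixed points is compact and nonempty, so we may define

$$\Phi_G(\epsilon)=\max\{P_\epsilon(x,y):(x,y)\text{ is a fixed point}\}.$$

We write these equations on $G$ itself. When $G$ has short cycles, they do not describe the iterative decoder on $G$.

### B. A Bound for Every Graph

**Theorem 1.** *For every graph $G$ and every $\epsilon\in[0,1]^N$,*

$$H_G(\epsilon)\ge\Phi_G(\epsilon).$$

*Every cover $\tilde G$ of degree $m$ satisfies $H_{\tilde G}(\epsilon)\ge m\,\Phi_G(\epsilon)$.*

*Proof:* See Appendix A.

For example, let $G$ be any $(3,6)$-regular Tanner graph. Every solution of $x=\epsilon y^2$, $y=1-(1-x)^5$ gives a constant fixed point, so

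$$\frac{H_G(\epsilon)}N\ge 3x-2xy-\frac{1-(1-x)^6}{2}.$$

At the largest solution, the right side is positive once $\epsilon$ exceeds the ML threshold of the random ensemble, which is about $0.4882$ [7]. Thus no sequence of $(3,6)$-regular codes has a higher threshold, whatever its cycle structure. The counting bound for arbitrary codes [9] gives about $0.4913$.

### C. Iterative Decoding of the Coupled Cover

Let $\beta_j(\epsilon)$ be the expected fraction of the $MT$ copies of $j$ in $G^c$ that are still erased after $\ell$ iterations.

**Theorem 2.** *Fix integers $D,W,T\ge1$ and $\delta\in(0,1)$. There are $\ell$ and $M$, depending only on $D,W,T,\delta$, with the following property. Let $G$ have all variable and constraint degrees at most $D$. With probability at least $1-\delta$ over $G^c$, the inequalities*

$$\sum_j\Big(\eta_j-\frac{d_j-1}{W}\Big)\beta_j(\epsilon)\ \le\ \Phi_G(\epsilon^+)-\Phi_G(\epsilon)+\delta N\ \le\ H_G(\epsilon^+)+\delta N\tag{2}$$

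*hold simultaneously for all $\epsilon$ and $\eta$ such that $(d_j-1)/W\le\eta_j\le D$ and $\epsilon_j^+:=(1+\eta_j)\epsilon_j\le1$ for all $j$.*

*Proof:* See Appendix B.

Taking $\eta_j=D/W$ gives

$$\sum_j\beta_j\Big(\frac{\epsilon^+}{1+D/W}\Big)\le W\big(H_G(\epsilon^+)+\delta N\big).$$

Suppose that a sequence of codes with degrees at most $D$ has $H_G(\epsilon^+)=o(N)$. Letting $\delta\to0$, its coupled covers of fixed width $W$ have vanishing iterative erasure probability at $\epsilon^+/(1+D/W)$. This is threshold saturation for individual codes. For punctured variables, the reduction in erasure probability means that a small fraction of them is transmitted.

### D. The Best Cover

The comparison also holds above the threshold. Let $B^{\rm it}=\sum_j\beta_j$, and let $B^{\rm ML}$ be the same quantity for ML decoding of $G^c$. Clearly $B^{\rm ML}\le B^{\rm it}$.

**Theorem 3.** *Fix $D$ and $\gamma\in(0,1)$. There are $W,T,M,\ell$, depending only on $D$ and $\gamma$, with the following property. For every $G$ with degrees at most $D$, with probability at least $1-\gamma$ over $G^c$, we have for all $\epsilon$*

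$$\Phi_G(\epsilon)-\gamma N\le\frac{H_{G^c}(\epsilon)}{MT}=\int_0^1\!B^{\rm ML}(\lambda\epsilon)\frac{d\lambda}\lambda\le\int_0^1\!B^{\rm it}(\lambda\epsilon)\frac{d\lambda}\lambda\le\Phi_G(\epsilon)+\gamma N.$$

*Consequently, for every graph $G$ and every $\epsilon$,*

$$\inf_{m\ge1}\ \min_{\tilde G\text{ of degree }m}\frac{H_{\tilde G}(\epsilon)}{m}=\Phi_G(\epsilon).$$

*Proof:* See Appendix C.

In particular, $B^{\rm it}-B^{\rm ML}$ averages to at most $2\gamma N$ over $\lambda\in[0,1]$ along every ray $\lambda\epsilon$. So one code is nearly optimal among all covers of $G$ on all channels, and on that code the iterative decoder is nearly optimal in this average sense.

## V. Performance for Erasure Correlated Sources

We return to the model of Section II-B. We assume that, in each code, the parity bits can be matched one-to-one to adjacent checks. This holds for every systematic code, since an invertible matrix has a nonzero term in its determinant.

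**Theorem 4.** *Suppose that each of the two Tanner graphs has at most $\nu k$ edges and has such a matching. Let $G$ be the joint graph, let $D$ be its largest degree, and let $\gamma,\delta\in(0,1)$. There are $W,T$ depending only on $\gamma,\nu$, and $M,\ell$ depending also on $D,\delta$, for which the following holds.*

*Two independently drawn linear-time encoders, based on $G^c$, each map $MTk$ source bits to $MTn$ parity bits and a header of expected length at most $\gamma MTk$. Assume that the headers are delivered reliably. With probability at least $1-\delta$ over $G^c$, for all $(\epsilon_1,\epsilon_2,p)$, the expected fraction of source bits still erased after $\ell$ iterations is at most*

$$\frac{3(1+\nu)}{2\gamma}\cdot\frac{\Phi_G}{k}+\delta\ \le\ \frac{3(1+\nu)}{2\gamma}\cdot\frac{H_G}{k}+\delta .$$

*Proof:* See Appendix D.

For $p<1$, both channel capacities are at least $(1-p)k/n$ throughout the Slepian-Wolf region. An ordinary single-user code can therefore carry the header, at a relative cost of order $\gamma/(1-p)$.

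### A. LT and LDPC Codes

Consider any sequence of systematic code pairs with bounded $\nu$. This includes LT codes of fixed rate and bounded mean degree, and punctured $(4,6)$ LDPC codes. The entropy $H_G$ is at most the expected number of source bits that ML decoding misses. So $H_G=o(k)$ at every point where the ML bit erasure probability vanishes.

Applying Theorem 4 with $\delta\to0$, the iterative ACPR of the coupled pairs contains the ML ACPR of the original pairs. Whatever degree of universality a sparse pair has under ML decoding is thus available to iterative decoding.

### B. Protograph Codes

Fix a joint protograph $G$. By Theorem 1, every systematic code pair that covers $G$ has ML bit erasure probability at least $\Phi_G/(2k)$. By Theorem 4, the coupled cover has arbitrarily small iterative erasure probability wherever $\Phi_G=0$. The region

$$\{(\epsilon_1,\epsilon_2):\Phi_G=0\}$$

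is therefore an outer bound for all covers of $G$ under all decoders. It is attained by iterative decoding, with an arbitrarily small header.

## VI. Conclusions and Future Work

On the erasure channel, no arrangement of short cycles lowers the conditional entropy below the Maxwell bound. The ML performance of any graph code can be obtained by iterative decoding of a coupled cover, at nearly the same design rate. For erasure correlated sources, the design of universal iterative schemes reduces to the design of sparse codes that are universal under ML decoding.

The following questions remain.

- The number of iterations in Theorem 2 is polynomial in the parameters, but our bound on $M$ is very large. It would be useful to know the smallest cover that suffices.
- The proof of Theorem 1 uses both independent erasures and linear constraints on scalar symbols. We make no claim about other channels.

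## Appendix A: Proof of Theorem 1

We write $P=P_\epsilon$ and $\Phi=\Phi_G(\epsilon)$. The first part of the following lemma is essentially [5, Lemmas 2 and 4].

**Lemma 1.**

*(a) If $x\ge f(y)$ and $y\ge g(x)$, then $P(x,y)\le\Phi$.*

*(b) If $y\le g(x)$ and $x\le f(y)+\theta$ with $\theta\ge0$, then $P(x,y)\le\Phi+\sum_e\theta_e$.*

*Proof:* We have $\partial P/\partial x_e=g_e(x)-y_e$ and $\partial P/\partial y_e=f_e(y)-x_e$.

(a) Alternately replace $x$ by $f(y)$ and $y$ by $g(x)$. The two hypotheses are preserved, and all coordinates decrease. Along the line segment of each update, the partial derivatives in the moving coordinates are nonpositive. So $P$ does not decrease, and the limit is a fixed point.

(b) Let $Q=P+\sum_e\theta_ey_e$. Alternately replace $x$ by $\min\{1,f(y)+\theta\}$ and $y$ by $g(x)$. The hypotheses are preserved, and all coordinates increase. The partial derivatives of $Q$ in the moving coordinates are nonnegative, so $Q$ does not decrease. The limit satisfies the hypotheses of (a), so $Q\le\Phi+\sum_e\theta_e$ there. Since $P\le Q$, the claim follows. ∎

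Part (b) at $(0,0)$ gives $\Phi\ge0$. Applied to a fixed point for smaller erasure probabilities, it shows that $\Phi_G$ is nondecreasing in $\epsilon$.

We prove $H_G\ge\Phi_G$, for all $\epsilon$, by induction on $\sum_j(d_j-1)$. Let $(x,y)$ be a fixed point, and abbreviate $P=P_\epsilon(x,y)$.

If every $d_j$ equals 1, the code is the direct sum of its local codes and $x_e=\epsilon_{j(e)}$. The first and third sums in $P$ cancel, so $P=\sum_ah_a(x)=H_G$.

**Cutting an edge.** Otherwise, choose $j$ with $d_j\ge2$ and an edge $e\in E_j$. Put

$$\xi=x_e=\epsilon_j\prod_{e'\in E_j\setminus\{e\}}y_{e'}.$$

Form $G'$ by detaching $e$ from $j$ and attaching it to a new variable $j'$. Give $j'$ erasure probability $\xi$. Give $j$ erasure probability $u\epsilon_j$, where $u\in\{0,1\}$. Let $H_u$ be the conditional entropy of the resulting system.

Evaluate the same pair $(x,y)$ on $G'$. The term $v_j=\xi y_e$ is replaced by $u\xi+\xi y_e$, so the trial entropy becomes $P+u\xi$. The map $f$ changes only on the other edges at $j$, where the factor $y_e$ is replaced by $u$. Hence Lemma 1(a) applies when $u=0$, and Lemma 1(b) applies with $\theta=0$ when $u=1$. The induction hypothesis now gives

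$$H_0\ge P,\qquad H_1\ge P+\xi.\tag{3}$$

**The five cases at the cut.** Let $\omega$ be the erased set of $G$, drawn with probabilities $\epsilon$. Let $K(\omega)$ be the space of codewords of $G'$ supported on $\omega\cup\{j'\}$, and put

$$L(\omega)=\{(c_j,c_{j'}):c\in K(\omega)\}\subseteq\mathbb F^2 .$$

Define probabilities as follows.

| $L(\omega)$ | $0$ | $\mathbb F\times0$ | $0\times\mathbb F$ | any other line | $\mathbb F^2$ |
|---|---|---|---|---|---|
| probability | $p_0$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ |

Let $A$ be the expected dimension of $\{c\in K(\omega):c_j=c_{j'}=0\}$. For a subspace $\Lambda\subseteq\mathbb F^2$, the words of $K(\omega)$ with $(c_j,c_{j'})\in\Lambda$ have expected dimension $A+\mathbb E\dim(L\cap\Lambda)$.

The codewords of $G$ supported on $\omega$ correspond to taking $\Lambda$ to be the diagonal. Therefore

$$H_G\ge A+p_4.\tag{4}$$

For $H_0$, we take $\Lambda=0\times\mathbb F$ with probability $\xi$, and $\Lambda=0$ otherwise. For $H_1$, we take $\Lambda=\mathbb F^2$ with probability $\xi$, and $\Lambda=\mathbb F\times0$ otherwise. This gives

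$$H_0=A+\xi(p_2+p_4),\qquad H_1=A+p_1+p_4+\xi(p_2+p_3+p_4).$$

Since the $p_i$ sum to one,

$$H_0=A+p_4+\big[\xi p_2-(1-\xi)p_4\big],\qquad H_1-\xi=A+p_4+\big[(1-\xi)p_1-\xi p_0\big].\tag{5}$$

**A correlation inequality.** The Ahlswede-Daykin inequality [12] implies that, for a product measure $\mu$ on the subsets of a finite set and any families $\mathcal A,\mathcal B$ of subsets,

$$\mu(\mathcal A)\mu(\mathcal B)\le\mu\{\omega\cup\omega':\omega\in\mathcal A,\omega'\in\mathcal B\}\cdot\mu\{\omega\cap\omega':\omega\in\mathcal A,\omega'\in\mathcal B\}.$$

The subspace $L(\omega)$ grows with $\omega$. So if $L(\omega)=\mathbb F\times0$ and $L(\omega')=0\times\mathbb F$, then $L(\omega\cup\omega')=\mathbb F^2$ and $L(\omega\cap\omega')=0$. It follows that

$$p_1p_2\le p_0p_4.\tag{6}$$

Suppose that both brackets in (5) were positive. Multiplying the two inequalities would give $\xi(1-\xi)p_1p_2>\xi(1-\xi)p_0p_4$, contradicting (6). Hence, by (3), (5) and (4),

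$$P\le\min\{H_0,\,H_1-\xi\}\le A+p_4\le H_G .$$

This completes the induction.

Finally, copying a fixed point of $G$ to all edges of a cover of degree $m$ gives a fixed point of the cover, with $m$ times the trial entropy. This proves the second statement. ∎

## Appendix B: Proof of Theorem 2

The second inequality in (2) follows from Theorem 1 and $\Phi_G\ge0$. For the first, we use a discrete form of the spatial integration of Kudekar, Richardson and Urbanke [13]; see also [5], [6]. We charge the error edge by edge, which makes the result independent of $N$.

**Step 1: density evolution.** Let $s_e=0$ for a marked edge, and let $s_e$ be uniform on $\{1,\dots,W\}$ otherwise. For sequences indexed by sections, write

$$\bar x_e(t)=\mathbb E\,x_e(t-s_e),\qquad\bar y_e(t)=\mathbb E\,y_e(t+s_e).$$

Density evolution for $G^c$ is

$$y^r(t)=g(\bar x^r(t)),\qquad x^{r+1}(t)=f(\bar y^r(t))\quad(0\le t<T),\tag{7}$$

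with $x^0(t)=1$ for $0\le t<T$, and $x^r(t)=0$ for all other $t$. It predicts the erasure probability $v_j(\bar y^{\ell-1}(t))$ for a copy of $j$ in section $t$.

We need the usual local approximation [15], uniformly in $G$ and $\epsilon$. The computation tree of depth $2\ell$ has at most $\Gamma=\Gamma(D,\ell)$ nodes. Explore it from one root, or from two distinct copies of $j$ in section $t$. At each unmarked edge, except with probability $O(\Gamma/M)$, we may take the delay to be an independent uniform choice and the endpoint to have a new pair (section, copy index). Marked edges preserve this pair. They cannot close a cycle, since each variable has only one of them.

Thus, except with probability $O(\Gamma^2/M)$, the explored neighborhoods are disjoint trees with independent delays. There are at most $W^\Gamma$ delay patterns. Let $\tau_{j,t}$ be the total variation distance between the empirical law of the $M$ neighborhoods and the ideal law. The first two moments give $\mathbb E\,\tau_{j,t}=O(W^\Gamma\Gamma/\sqrt M)$. By Markov's inequality, for $M$ large in terms of $D,W,\ell,\delta$, with probability at least $1-\delta$,

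$$\frac1T\sum_j\sum_{t=0}^{T-1}\tau_{j,t}\le\frac{\delta N}{2D}.$$

This event does not involve $\epsilon$. The coefficients in (2) lie in $[0,D]$. So it suffices to prove (2) for the predicted erasure probabilities, with $\delta/2$ in place of $\delta$.

**Step 2: a monotone upper bound.** Let $(x^\circ,y^\circ)$ be a fixed point attaining $\Phi_G(\epsilon)$. From now on, run (7) on all $t\ge0$, with $x^0(t)=1$ for $t\ge0$ and $x^r(t)=x^\circ$ for $t<0$.

By induction on $r$, the new sequences dominate the old ones and are at least $(x^\circ,y^\circ)$. They are nondecreasing in $t$ and nonincreasing in $r$. Also $y^r(t)=y^\circ$ for $t<0$.

Fix an integer $J\ge1$. By monotonicity in $r$, there is an $r<\ell$ with

$$\sum_e\sum_{t=0}^{T+JW}\big(x_e^r(t)-x_e^{r+1}(t)\big)\le\frac{(T+JW+1)|E|}{\ell}.$$

By monotonicity in $t$, there is a $t_0\in\{T+W,T+2W,\dots,T+JW\}$ with

$$\sum_e\big(y^r_e(t_0+W)-y_e^r(t_0)\big)\le\frac{|E|}J .$$

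Define

$$X(t)=x^r(\min\{t,t_0\}),\qquad Y(t)=y^r(\min\{t,t_0\}),$$

and put $X^*=X(t_0)$, $Y^*=Y(t_0)$ and $b_j=v_j(Y^*)$. Since $t_0\ge T+W$ and $r\le\ell-1$, the predicted erasure probability of $j$ is at most $b_j$ in every section of $G^c$.

Put

$$\theta_e=\sum_{t=0}^{T+JW}\big(x_e^r(t)-x_e^{r+1}(t)\big)+\sum_{e'\in E_{j(e)}}\big(y^r_{e'}(t_0+W)-y^r_{e'}(t_0)\big).$$

Then

$$\Theta:=\sum_e\theta_e\le DN\Big(\frac{T+JW+1}\ell+\frac DJ\Big).$$

We claim that, for all $t\in\mathbb Z$,

$$Y(t)\le g(\bar X(t)),\qquad X(t)\le f(\bar Y(t))+\theta.\tag{8}$$

The first relation is an equality for $t\le t_0$, and follows by monotonicity for $t>t_0$. For the second there are three cases.

- For $t<0$, we have $X(t)=f(y^\circ)\le f(\bar Y(t))$.
- For $0\le t\le t_0$, we have $x^{r+1}(t)=f(\bar y^r(t))$. Also $\bar y^r(t)-\bar Y(t)\le y^r(t_0+W)-y^r(t_0)$, and $f_e$ is 1-Lipschitz in each coordinate.
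- For $t>t_0$, both sides have the same values as at $t_0$.

Taking $t$ large in (8) gives

$$Y^*\le g(X^*),\qquad X^*\le f(Y^*)+\theta.\tag{9}$$

**Step 3: summation along the chain.** Write $\Delta X(t)=X(t)-X(t-1)$, and similarly for the other sequences. These differences are nonnegative, and only finitely many are nonzero. The partial derivatives of $h_a$ are nondecreasing, so (8) gives

$$h_a(X^*)-h_a(x^\circ)\ge\sum_{e\in E_a}\sum_tY_e(t-1)\,\Delta\bar X_e(t).\tag{10}$$

For a variable $j$ with marked edge $e_0$, pass from $\bar Y(t-1)$ to $\bar Y(t)$ by changing coordinate $e_0$ last. The derivative in that last change is $f_{e_0}(\bar Y(t))$. Using (8) and $\sum_t\Delta\bar Y_e(t)\le1$, we obtain

$$v_j(Y^*)-v_j(y^\circ)\ge\sum_{e\in E_j\setminus\{e_0\}}\sum_tX_e(t-1)\,\Delta\bar Y_e(t)+\sum_tX_{e_0}(t)\,\Delta Y_{e_0}(t)-\sum_{e\in E_j}\theta_e.\tag{11}$$

Add (10) and (11) over all nodes, and collect the two sums over $t$ that belong to each edge. For a marked edge, they telescope to $X_e^*Y_e^*-x_e^\circ y_e^\circ$.

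For an unmarked edge, they are the average over $s\in\{1,\dots,W\}$ of

$$\sum_t\big[Y_e(t-1)\Delta X_e(t-s)+X_e(t-s-1)\Delta Y_e(t)\big]=X_e^*Y_e^*-x_e^\circ y_e^\circ-\sum_t\Delta X_e(t-s)\,\Delta Y_e(t).$$

The average of the last sum is at most $X_e^*Y_e^*/W$. By (9), this is at most $(b_{j(e)}+\theta_e)/W$. Variable $j$ has $d_j-1$ unmarked edges, so

$$P_\epsilon(X^*,Y^*)\ge\Phi_G(\epsilon)-\sum_j\frac{d_j-1}W\,b_j-2\Theta.\tag{12}$$

**Step 4: comparison with $\epsilon^+$.** Replacing $\epsilon$ by $\epsilon^+$ increases $f$, so (9) remains true. Lemma 1(b) gives

$$P_\epsilon(X^*,Y^*)+\sum_j\eta_jb_j=P_{\epsilon^+}(X^*,Y^*)\le\Phi_G(\epsilon^+)+\Theta.$$

Together with (12), this yields

$$\sum_j\Big(\eta_j-\frac{d_j-1}W\Big)b_j\le\Phi_G(\epsilon^+)-\Phi_G(\epsilon)+3\Theta.$$

Choose $J\ge12D^2/\delta$ and $\ell\ge12D(T+JW+1)/\delta$, so that $3\Theta\le\delta N/2$. Then choose $M$ as in Step 1. ∎

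## Appendix C: Proof of Theorem 3

Computing an entropy by integrating the EXIT curve of a coupled code follows the approach used for ensembles in [14]. Put $\eta=\gamma/5$, and choose $W\ge D/\eta^2$ and $T\ge W/\gamma$. Take $M,\ell$ from Theorem 2 with $\delta=\eta^2(1-\eta)/\ln(1/\eta)$, which is less than $\gamma$.

Setting one variable to zero lowers a conditional entropy by at most one. By Section II-C and Theorem 1,

$$H_{G^c}\ge M(T+W)\Phi_G-MWN\ge MT(\Phi_G-\gamma N).$$

The equality in the theorem follows by integrating (1) along the ray $\lambda\epsilon$.

For the upper bound, write $\phi(\lambda)=\Phi_G(\lambda\epsilon)$. This function is nondecreasing, with values in $[0,N]$. For $\lambda\le1/(1+\eta)$, Theorem 2 with $\eta_j=\eta$ gives

$$\eta(1-\eta)B^{\rm it}(\lambda\epsilon)\le\phi((1+\eta)\lambda)-\phi(\lambda)+\delta N.$$

A change of variables shows that

$$\int_\eta^{1/(1+\eta)}\big[\phi((1+\eta)\lambda)-\phi(\lambda)\big]\frac{d\lambda}\lambda\le\int_{1/(1+\eta)}^1\phi(\lambda)\frac{d\lambda}\lambda\le\eta\,\phi(1).$$

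On the two remaining intervals we use $B^{\rm it}(\lambda\epsilon)\le\lambda N$, and they contribute at most $2\eta N$. Hence

$$\int_0^1B^{\rm it}(\lambda\epsilon)\frac{d\lambda}\lambda\le\frac{\phi(1)}{1-\eta}+\eta N+2\eta N\le\Phi_G(\epsilon)+5\eta N .$$

Finally, the cover of degree $M(T+W)$ from Section II-C has entropy at most $H_{G^c}+MWN$. Its normalized entropy is therefore at most $\Phi_G+2\gamma N$. Letting $\gamma\to0$ and using Theorem 1 proves the last statement. ∎

## Appendix D: Proof of Theorem 4

Mark every edge of the correlation constraints. At each parity bit, mark the edge to its matched check. Each variable now has exactly one marked edge.

In $G^c$, the correlation constraints join bits with the same section and copy index. So they describe $MTk$ uses of the source of Section II-B. Each unmarked edge belongs to one user's code, so the two users draw their graphs independently.

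**Encoding.** We use the recursive encoding of LDPC convolutional codes [18]. A check in section $t<T$ contains exactly one parity bit of section $t$, and all its other bits lie in earlier sections. The parity bits are thus computed section by section, with one addition per edge.

The $MWn$ checks in sections $T,\dots,T+W-1$ need not be satisfied. The encoder puts their values in the header. The decoder then works in a known coset of $G^c$, which does not affect erasure decoding.

**The header.** Put

$$\eta=\frac{\gamma}{3(1+\nu)},\qquad W=\lceil3\nu/\gamma\rceil,\qquad T=\lceil3\nu W/\gamma\rceil.$$

Let $\eta_j=\eta+(d_j-1)/W$ for source and parity bits. Let $\eta_j=0$ for the variables $S_i$, which have degree one. Each copy of $j$ is also placed in the header with probability $\eta_j/(1+\eta_j)$, independently, at positions known to the decoder.

Since $n\le\nu k$, each header has expected length at most

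$$MT\Big(\eta(k+n)+\frac{\nu k}W\Big)+MWn\le\gamma MTk .$$

**Decoding.** Let $\epsilon^+$ be the vector of erasure probabilities of $G$ at $(\epsilon_1,\epsilon_2,p)$. With the header, the copies of $j$ are erased independently with probability $\epsilon_j^+/(1+\eta_j)$.

Apply Theorem 2 with $\delta'=2\eta\delta/(3+2\nu)$ in place of $\delta$. Since $N=3k+2n\le(3+2\nu)k$, we obtain

$$\frac1{2k}\sum_{j\text{ a source bit}}\beta_j\le\frac{\Phi_G(\epsilon^+)+\delta'N}{2k\eta}\le\frac{3(1+\nu)}{2\gamma}\cdot\frac{\Phi_G(\epsilon^+)}k+\delta .$$

Theorem 1 gives the second inequality. ∎
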